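# Diversification as Risk Minimization: The Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking can satisfy most intents of a query and still fail the rest. Takehi, Diaz, and Sakai measure this failure by **VRisk**, the mean loss of the worst $\beta$-fraction of intents. Their main theorem states that a greedy ranker achieves $1-1/e$ of the optimal risk reduction. We show that this statement is false, and we replace it with a guarantee whose leading error term is optimal.

Let $\lambda$ be the optimal risk reduction of a top-$k$ ranking, counted in fully relevant documents. Our deterministic polynomial-time ranker, **VRounder**, loses at most $\kappa_\beta\sqrt{\bar\lambda(1-\bar\lambda/k)}+2$, where $\bar\lambda=\min(\lambda,k/2)$ and $\kappa_\beta$ is an explicit Gaussian tail constant. For fixed $\beta$, its approximation ratio therefore tends to 1 as $\lambda$ grows, for any number of intents, graded relevance, and arbitrary targets. For every $\beta$, improving the constant $\kappa_\beta$ is NP-hard. We also determine the optimal additive guarantee for DCG to leading order.

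## 1 Introduction

An ambiguous query has several intents, and one ranking must serve them all. Takehi, Diaz, and Sakai [24] formalize this task as minimizing the Conditional Value at Risk (CVaR) of the per-intent loss. Their Theorem 1 asserts that, for modular base metrics, their greedy algorithm VRisker obtains at least 63% of the optimal risk reduction.

However, the worst-served intents change as the ranking grows, and a document may lower the risk only in combination with others. We find that VRisker can obtain an arbitrarily small fraction of the optimum. In fact, for $\beta<1$, no efficient algorithm has a positive ratio on all instances unless P = NP. A valid guarantee must depend on the instance.

The natural approach is to protect every intent separately, but the resulting bounds deteriorate with the number of intents. We show that this dependence is unnecessary. The loss is governed by $\beta$, the ranking length, and the size of the optimum.

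The paper makes four contributions:

- We refute both approximation theorems of [24] (Proposition 1).
- We give a deterministic algorithm with ratio at least $1-\kappa_\beta/\sqrt\lambda-2/\lambda$ on every modular instance (Theorem 1).
- We prove NP-hardness that matches its error term, including the leading constant (Theorem 2).
- We extend the algorithm to rank-discounted metrics, with matching hardness for DCG (Theorem 3).

## 2 Related Work

### 2.1 Risk-Aware Selection

Krause et al. [15] showed that the minimum of many submodular functions is inapproximable, and Maehara [16] showed the same for CVaR. Proposition 2 adapts these obstructions to VRisk. Zhou and Tokekar [26] combine greedy selection with a search over the CVaR threshold. Their bound has a curvature-dependent ratio and an additive error proportional to $1/\beta-1$ times the range of the threshold.

For the max-min objective with $m$ submodular functions, Udwani [25] obtains $1-1/e-o(1)$ when $m=o(k/\log^3k)$. Spaeh and Miyauchi [22] obtain $1-1/e-\varepsilon$ when the optimum is $\Omega(\varepsilon^{-2}\log m)$ times the largest singleton value. These works allow more general utilities than ours, but their conditions involve $m$.

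### 2.2 Coverage, Rounding, and Hardness

The closest work is by Barman, Fawzi, Ghoshal, and Gürpınar [2] and by Barman, Fawzi, and Fermé [1]. Their multi-coverage problem is our case of $\beta=1$, binary relevance, and a common integer target $t$. For fixed $t$, they establish the tight ratio $1-t^te^{-t}/t!$. We follow their plan of solving a linear program and analyzing the rounding in the convex order. The new difficulty is to control a tail of intents with unequal targets, in terms of the optimum alone.

Our rounding is pivotal sampling [6, 23]. Its stability, which we reprove briefly, is due to Brändén and Jonasson [4].

Charikar, Newman, and Nikolov [5] proved hardness of square-root order for discrepancy, without a sharp constant. Our reduction reaches the Gaussian constant by making each intent test all $k$ selected documents at once. It builds on partition gadgets [1, 7], the null questions of Feige and Kilian [8], and the block construction of Meka and Zuckerman [18]. Holmerin and Khot [14] earlier used mixing to handle a global cardinality constraint.

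## 3 Problem Formulation

### 3.1 Preliminaries

Fix a query with $n\ge k$ documents and $m$ intents, where intent $c$ has probability $p_c>0$. Inputs are rational. We scale a modular base metric so that each document contributes at most one unit:

$$S_c(R)=\sum_{d\in R}a_{dc},\qquad a_{dc}\in[0,1].$$

For average relevance, one unit is $\mathrm{rel}_{\max}/k$. Given targets $T_c\ge0$, the loss is $\ell_c(R)=[T_c-S_c(R)]_+$. The *oracle target*, the default in [24], is $T_c=\max_{|R|=k}S_c(R)$.

For $\beta\in(0,1]$, we use the formula of Rockafellar and Uryasev [20] and its standard dual:

$$\operatorname{CVaR}(Z)=\min_\zeta\Big\{\zeta+\tfrac1\beta\mathbb E[Z-\zeta]_+\Big\}=\max_{0\le U\le1,\ \mathbb EU=\beta}\tfrac1\beta\mathbb E[UZ].\tag{1}$$

CVaR is monotone and subadditive. If $Z\ge0$, the minimum is attained at some $\zeta\ge0$, and the dual constraint may be relaxed to $\mathbb EU\le\beta$.

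With $c$ drawn from $p$, define

$$\operatorname{VRisk}(R)=\operatorname{CVaR}(\ell_c(R)),\qquad \Phi(R)=\operatorname{VRisk}(\varnothing)-\operatorname{VRisk}(R).$$

For an optimal length-$k$ ranking $R^\star$, write $\lambda=\Phi(R^\star)$ and $\rho=\operatorname{VRisk}(R^\star)$.

### 3.2 The Greedy Guarantee Does Not Hold

VRisker repeatedly appends the document that lowers VRisk most.

**Example 1.** Take average relevance, oracle targets, $k=2$, $\beta=0.1$, and two equally likely intents. Use two documents with each of the relevance vectors $(4,0)$, $(0,4)$, and $(1,1)$. VRisker selects both $(1,1)$ documents and lowers the unscaled risk from 4 to 3. The optimum lowers it to 2. The ratio is $1/2<1-1/e$.

The error lies in Step 2 of the proof in [24]. That step needs the expression minimized in (1), evaluated for $R^\star$ at the greedy ranking's threshold, to be at most $\operatorname{VRisk}(R^\star)$. Only the reverse inequality holds in general.

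**Proposition 1 (Failure of Greedy).** *For every $\beta<1$ and $\varepsilon>0$, there are instances with oracle targets and arbitrarily large $\lambda$ on which VRisker achieves at most $\varepsilon\lambda$. The nDCG guarantee in Theorem 2 of [24] also fails.* Proof in Appendix A.1.

**Proposition 2 (No Uniform Ratio).** *For every fixed $\beta<1$, deciding whether $\lambda>0$ is NP-hard, even with binary relevance and oracle targets.* Proof in Appendix A.1.

## 4 Optimization of VRisk: VRounder

VRounder first balances the intents fractionally and then rounds the solution.

**Algorithm 1: VRounder**

1. **Relax.** Minimize $\operatorname{CVaR}([T_c-\sum_da_{dc}x_d]_+)$ over $x\in[0,1]^n$ with $\sum_dx_d=k$. By (1), this is a linear program.
2. **Define a random ranking $\mathbf R$.** While $x$ is not integral, take its first two fractional coordinates $i,j$, and let $y=x_i+x_j$.
   - If $y\le1$, replace them by $(y,0)$ with probability $x_i/y$, and by $(0,y)$ otherwise.
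   - If $y>1$, replace them by $(1,y-1)$ with probability $(1-x_j)/(2-y)$, and by $(y-1,1)$ otherwise.

   Let $\mathbf R$ be the final support.
3. **Derandomize.** Fix the random choices by conditional expectations, as in Step 1 of Appendix A.3.

Each move preserves the sum and the expectation of $x$. Thus $|\mathbf R|=k$, and each document is included with probability equal to its value in the linear program.

### 4.1 Approximation Guarantee of VRounder

Let $G$ be a standard normal variable with density $\varphi$ and upper tail $Q$. Define

$$I(u)=\varphi\big(Q^{-1}(\min(u,\tfrac12))\big),\qquad \kappa=\kappa_\beta=\frac{I(\beta)}\beta=\operatorname{CVaR}(G_+),$$

with $I(0)=0$. For example, $\kappa_{0.1}\approx1.755$ and $\kappa_1=1/\sqrt{2\pi}$. As $\beta\to0$, $\kappa_\beta\sim\sqrt{2\ln(1/\beta)}$. Also define

$$s(t)=\sqrt{\bar t\,(1-\bar t/k)},\qquad \bar t=\min(t,k/2).$$

**Theorem 1 (Gaussian Optimality Guarantee).** *VRounder runs in deterministic polynomial time. For every modular instance and every $\beta\in(0,1]$, its output $R$ satisfies*

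$$\Phi(R)\ \ge\ \lambda-\kappa\,s(\lambda)-2.\tag{2}$$

*With oracle targets, it also satisfies*

$$\Phi(R)\ \ge\ \lambda-\kappa\,s(\min(\lambda,\rho))-1-\tfrac1\beta\ \ge\ \lambda-\kappa\sqrt{\lambda(1-\lambda/k)}-1-\tfrac1\beta.\tag{3}$$

Proof in Appendix A.3.

In the original units of average relevance, (2) shows that VRisk always exceeds its minimum by at most

$$\mathrm{rel}_{\max}\Big(\frac{\kappa}{2\sqrt k}+\frac2k\Big).\tag{4}$$

### 4.2 The Constant Cannot Be Improved

**Theorem 2 (Matching Hardness).** *Fix $\beta\in(0,1]$, a rational $\theta\in(0,1)$, $\varepsilon>0$, and $k_0$. Unless P = NP, no polynomial-time algorithm achieves*

$$\Phi(R)\ \ge\ \lambda-(\kappa-\varepsilon)\sqrt{\lambda(1-\lambda/k)}$$

*on all instances with $k\ge k_0$ and $\lambda=\theta k$. This holds with binary relevance, equally likely intents, and targets equal to $\theta$ times the oracle. For $\beta\le1/2$, it also holds with oracle targets.* Proof in Appendix A.4.

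Consequently, unless P = NP, the best polynomial-time ratio on instances with $\lambda=\theta k$ is

$$1-(\kappa_\beta+o(1))\sqrt{\frac{1-\theta}{\theta k}}\qquad(k\to\infty).$$

For arbitrary targets, this holds for every $\beta$ and every $\theta\le1/2$. For oracle targets, it holds for every $\beta\le1/2$ and every $\theta\in(0,1)$. Taking $\theta=1/2$ shows that the leading constant in (4) is optimal for every $\beta$.

### 4.3 Guarantee for Non-Modular Metrics

Now let the value of $R=(d_1,\dots,d_k)$ for intent $c$ be $V_c(R)=\sum_iw_ia_{d_ic}$, where $w_1\ge\dots\ge w_k\ge w_{k+1}=0$. After scaling, this includes DCG, nDCG, and RBP. Put

$$W=\sum_{j=1}^k(w_j-w_{j+1})\sqrt j.$$

**Theorem 3 (Discounted-Risk Approximation).** *For arbitrary targets and every $\beta$, a randomized polynomial-time algorithm achieves*

$$\mathbb E\,\Phi(R)\ \ge\ \lambda-\tfrac\kappa2W-w_1.$$

*For the DCG weights $w_i=1/\log_2(1+i)$, we have $W=(1+o(1))w_k\sqrt k$, and $\kappa/2$ cannot be replaced by a smaller constant unless NP = RP.* Proof in Appendix A.5.

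For nDCG, if each intent has $k$ documents of the top grade, the expected excess risk is at most $(\kappa/2+o(1))/\sqrt k$.

## 5 Consequences and Q&As

**Q: When does the guarantee exceed 63%?**

**A:** At $\beta=0.1$, it does so whenever $\lambda\ge33$. If $\lambda=k/2$, (2) gives at least 67% for $k=50$, 78% for $k=100$, and 94% for $k=1000$. By Proposition 1, a large $\lambda$ does not rescue VRisker.

**Q: Would an optimal multi-coverage algorithm suffice?**

**A:** Its guarantee is asymptotically weaker. Suppose relevance is binary and one ranking meets a common integer target $\lambda\le k/2$ for all intents. The bound of [1, 2] on the mean loss gives risk at most $\sqrt{\lambda/2\pi}/\beta$. Theorem 1 reduces the dependence on $\beta$ from order $1/\beta$ to order $\sqrt{\log(1/\beta)}$. It also gains the factor $\sqrt{1-\lambda/k}$, even at $\beta=1$.

## 6 Limitations

The guarantee is weak at short cut-offs such as $k=10$, and the lower-order terms are not claimed to be optimal. Theorem 2 uses a number of intents polynomial in $k$, so better bounds can hold for few intents. We do not determine the exact curve for arbitrary targets with $\lambda>k/2$, or for oracle targets with $\beta>1/2$. Cascade metrics such as ERR are not covered, and we report no experiments.

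## 7 Conclusion

VRisk admits no uniform $1-1/e$ guarantee unless P = NP. It does admit a guarantee that approaches the optimum regardless of the number of intents. In the regimes above, the unavoidable loss equals, to leading order, the tail risk of the Gaussian fluctuation in $k$ independent draws. VRounder attains it.

## A Proofs

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Assume $\varepsilon<1$. Take $m\ge1/(1-\beta)$ equally likely intents, and let $k$ be a multiple of $m$. Each intent has $k$ *specialist* documents, worth 1 to it and 0 to the others. There are also $k$ *generalists*, worth $\varepsilon/m$ to every intent. All oracle targets equal $k$.

While only generalists have been selected, all losses are equal. Adding a specialist leaves mass $1-1/m\ge\beta$ at the largest loss, so VRisk is unchanged. Adding a generalist lowers VRisk strictly. Hence VRisker selects only generalists and achieves $\varepsilon k/m$. Selecting $k/m$ specialists per intent achieves $k/m$.

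For nDCG, use the same numbers as gains. VRisker achieves $\varepsilon/m$, while the balanced ranking achieves at least $w_k/m$. For fixed $k$, the ratio tends to zero with $\varepsilon$. Theorem 2 of [24] asserts a positive ratio depending only on $k$. ∎

*Proof of Proposition 2.* Take a Set Cover instance [13] with budget $k$ and $N>1/\beta$ elements, each contained in some set. Make each element an intent of probability $\xi=(1-\beta)/(N-\frac14)$. Turn each set into $k$ identical documents relevant to its elements. Divide the remaining probability equally among $\lceil2k/\xi\rceil$ extra intents, each with $k$ private documents.

All oracle targets equal $k$. Thus $\Phi(R)>0$ exactly when the intents with a relevant document in $R$ have mass greater than $1-\beta$. A cover reaches mass $N\xi>1-\beta$. If no cover exists, every ranking reaches at most $(N-1)\xi+k\cdot\xi/(2k)<1-\beta$. ∎

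### A.2 Probabilistic Tools

The functions $I$, $s$, and $s^2$ are concave, nondecreasing, and zero at zero. For $I$, this follows from $I'(u)=Q^{-1}(u)$ on $(0,\frac12)$. In particular, $s(rt)\le\sqrt r\,s(t)$ for $r\ge1$.

For any such function $f$, Jensen's inequality, with the missing mass placed at zero, gives

$$\mathbb E[\omega f(Y)]\le B\,f\big(\mathbb E[\omega Y]/B\big)\qquad\text{if }\omega,Y\ge0,\ \mathbb E\omega\le B.\tag{5}$$

If $0\le U\le1$, then $\mathbb E[UG_+]\le I(\mathbb EU)$, since the best $U$ of a given mean is the indicator of an upper tail.

We also use Goldstein's theorem [9]. For independent centered $X_i$ with total variance $\tau^2>0$ and any 1-Lipschitz $f$,

$$\Big|\mathbb Ef\Big(\sum_iX_i\Big)-\mathbb Ef(\tau G)\Big|\le\frac{\sum_i\mathbb E|X_i|^3}{\tau^2}.\tag{6}$$

Call a random set $\mathbf R$ *stable* if $g(z)=\mathbb E\prod_{d\in\mathbf R}z_d$ is nonzero whenever all $z_d$ lie in the open upper half-plane.

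**Lemma 1.** *The random set in Algorithm 1 is stable. Every stable random set $\mathbf R$ of fixed size $j$ has the following properties.*

1. *For any set $\mathcal D'$, the count $|\mathbf R\cap\mathcal D'|$ is distributed as a sum of $\min(j,|\mathcal D'|)$ independent Bernoulli variables.*
2. *If $S=\sum_{d\in\mathbf R}a_d$ with $a_d\in[0,1]$, then $\mathbb Ef(S)\le\mathbb Ef(\operatorname{Bin}(j,\mathbb ES/j))$ for every convex $f$.*

*Proof.* We induct on the number of moves. A deterministic set is stable. Suppose the first move involves documents 1 and 2 and takes its first outcome with probability $q$. The remaining process runs with these documents replaced by one placeholder, of mass $y$ or $y-1$. Let $g'(\cdot)$ be its polynomial, viewed as an affine function of the placeholder's variable.

Put $z=qz_1+(1-q)z_2$. The two cases of the move give

$$g=g'(z)\qquad\text{and}\qquad g=qz_1g'(z_2)+(1-q)z_2g'(z_1)=z\,g'(z_1z_2/z).$$

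Both $z$ and $z_1z_2/z=(q/z_2+(1-q)/z_1)^{-1}$ lie in the upper half-plane. This proves stability.

Next, keep each $d\in\mathbf R$ independently with probability $a_d$, and let $N$ be the number kept. Then $\mathbb Ez^N=g((1-a_d+a_dz)_d)$ has no zero in the upper half-plane. When some $a_d$ vanish, this follows by a limit and Hurwitz's theorem. The coefficients are nonnegative, so all roots are real and nonpositive. Factoring shows that $N$ is a sum of independent Bernoulli variables, one per root. Taking $a$ to be an indicator gives the first property.

Since $\mathbb E[N\mid\mathbf R]=S$, we have $\mathbb Ef(S)\le\mathbb Ef(N)$. Among sums of $j$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function [11]. This gives the second property. ∎

**Lemma 2.** *If $0\le t\le k$ and $X\sim\operatorname{Bin}(k,t/k)$, then $[t-1-X]_+$ is stochastically dominated by $s(t)G_+$.*

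*Proof.* The cases $t=0$ and $t=k$ are trivial. Fix $y\ge0$, and let $j$ be the largest integer below $t-1-y$. We may assume $j\ge0$. Put $x=(j+1)/k$ and $\theta=t/k$, so that $x<\theta$.

The Zubkov–Serov inequality [27] gives $\Pr(X\le j)\le Q(\sqrt{2kH})$, where $H$ is the relative entropy of $\operatorname{Bernoulli}(x)$ with respect to $\operatorname{Bernoulli}(\theta)$. Moreover,

$$H=\int_x^\theta\frac{r-x}{r(1-r)}\,dr\ \ge\ \frac{k(\theta-x)^2}{2s(t)^2},$$

because $r(1-r)\le s(t)^2/k$ for $r\le\theta$. Since $k(\theta-x)>y$, we obtain $\Pr(t-1-X>y)\le Q(y/s(t))$. ∎

The last tool is classical (see [21]).

**Lemma 3.** *The function $I(u)^2/(u(1-u))$ is nondecreasing on $(0,1)$.*

*Proof.* This is clear for $u\ge\frac12$. For $u=Q(y)$ with $y>0$, the derivative in $u$ has the sign of

$$N(y)=2yu(1-u)-(1-2u)\varphi(y).$$

Differentiating in $y$ gives $N''=\varphi K$, where

$$K=(y^2-3)(1-2u)+2y\varphi,\qquad K'=2y(1-2u)-4\varphi.$$

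Here $K'$ is increasing, $K(0)=0$, $K'(0)<0$, and $K\to\infty$. Thus $N$ is first concave and then convex. It tends to zero at infinity, so it is nonnegative on the convex part. Since $N(0)=0$, it is also nonnegative on the concave part. ∎

### A.3 Proof of Theorem 1: Gaussian Optimality Guarantee

Let $x$ solve the linear program, and put

$$\mu_c=\sum_da_{dc}x_d,\quad L_c=[T_c-\mu_c]_+,\quad \rho_0=\operatorname{CVaR}(L),\quad\lambda_0=\operatorname{CVaR}(T)-\rho_0.$$

Then $\rho_0\le\rho$ and $\lambda_0\ge\lambda$. We drop the subscript $c$ when the intent is random. Let $\hat\rho=\operatorname{CVaR}(\ell_c(\mathbf R))$, taken over the independent pair $(c,\mathbf R)$.

**Step 1 (derandomization).** We find $R$ with $\operatorname{VRisk}(R)\le\hat\rho+1$.

Keeping $x$ fixed, round each $a_{dc}$ down to a multiple of $1/k$. The resulting losses satisfy $\ell\le\tilde\ell\le\ell+1$.

The sequence of leftover fractional masses in Algorithm 1 is deterministic. Only the document holding the leftover is random. Hence dynamic programming computes the law of $\tilde\ell_c(\mathbf R)$ conditional on any initial sequence of choices. A state records the move number, the holder, and the accumulated rounded value, which has at most $k^2+1$ possibilities. All probabilities have polynomial bit length.

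Compute a threshold $\zeta$ minimizing (1) for $\tilde\ell_c(\mathbf R)$. Then fix the choices one at a time, never increasing the conditional expectation of $[\tilde\ell_c(\mathbf R)-\zeta]_+$. The result satisfies

$$\operatorname{VRisk}(R)\le\zeta+\tfrac1\beta\mathbb E_c[\tilde\ell_c(R)-\zeta]_+\le\operatorname{CVaR}(\tilde\ell_c(\mathbf R))\le\hat\rho+1.$$

**Step 2 (a Gaussian comparison).** Let $\zeta_0\ge0$ be the largest number with $\Pr(L\ge\zeta_0)\ge\beta$. It minimizes (1) for $L$. Put

$$t_c=[T_c-\zeta_0]_+,\qquad\alpha_c=\min(1,\mu_c/t_c),$$

with $\alpha_c=1$ if $t_c=0$. Given $c$, let $A$ be Bernoulli with mean $\alpha_c$. Let $G$ be independent of $(c,A)$, and define

$$Z=(1-A)t+A\,s(t)G_+.$$

We claim that

$$\hat\rho\le\zeta_0+1+\operatorname{CVaR}(Z).\tag{7}$$

Fix $c$ and $z\ge0$, and let $f(y)=[t-1-z-y]_+$. Then $[\ell_c(\mathbf R)-\zeta_0-1-z]_+=f(S_c(\mathbf R))$. By (1), it suffices to prove

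$$\mathbb Ef(S_c(\mathbf R))\le(1-\alpha)[t-z]_++\alpha\,\mathbb E[s(t)G_+-z]_+.$$

This is trivial for $t=0$. If $t\ge k$, then $S_c\in[0,t]$, and the claim follows from $f(y)\le(1-y/t)f(0)$ on that interval.

Otherwise, let $F(\mu)=\mathbb Ef(\operatorname{Bin}(k,\mu/k))$. As a Bernstein polynomial of a convex nonincreasing function, $F$ is convex and nonincreasing. By Lemma 1,

$$\mathbb Ef(S_c(\mathbf R))\le F(\mu_c)\le(1-\alpha)F(0)+\alpha F(t).$$

Now $F(0)\le[t-z]_+$, and Lemma 2 bounds $F(t)$. This proves (7).

**Step 3 (bounding the tail by the optimum).** Assume $\kappa s(\lambda_0)<\lambda_0$. We show that

$$\operatorname{CVaR}(Z)\le\rho_0-\zeta_0+\kappa s(\lambda_0).\tag{8}$$

Since $(1-\alpha)t=[L-\zeta_0]_+$, we have $\mathbb E[(1-A)t]=\beta(\rho_0-\zeta_0)$. Since $T\ge L$, we have $\Pr(T\ge\zeta_0)\ge\beta$, and so $\operatorname{CVaR}(t)=\operatorname{CVaR}(T)-\zeta_0$. Consequently,

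$$\mathbb E[\omega t]\le\beta\lambda_0+\mathbb E[(1-A)t]\qquad\text{if }0\le\omega\le1,\ \mathbb E\omega\le\beta.\tag{9}$$

Let $U$ attain the maximum in (1) for $Z$. Put

$$u=\mathbb E[U\mid c,A],\qquad B=\mathbb E[Au],\qquad D=\mathbb E[(1-A)(1-u)t]\ge0.$$

Then

$$\beta\operatorname{CVaR}(Z)\le\beta(\rho_0-\zeta_0)-D+\mathbb E[A\,s(t)I(u)].\tag{10}$$

If $B=0$, the last term vanishes and (8) follows. Otherwise, set

$$M=1-\beta+B,\qquad b=B/M\le\beta,\qquad J=M\,I(b).$$

We have $\mathbb E[1-A]\ge\mathbb E[(1-A)u]=\beta-B$, so $\mathbb EA\le M$. By (5), $\mathbb E[A\,I(u)]\le J$. Furthermore,

$$J^2/B\le I(\beta)^2/\beta.\tag{11}$$

For $\beta<1$, this follows from Lemma 3 and the identity $J^2/B=(1-\beta)I(b)^2/(b(1-b))$. For $\beta=1$, it follows from $J^2/B=B\,I(1)^2$.

Now choose the weight

$$\omega=(1-A)u+A\,B\,I(u)/J.$$

It satisfies $\mathbb E\omega\le\beta$ and $\mathbb E[A\omega]\le B$. It is at most 1, because $J/B=I(b)/b\ge I(1)$. Hence (9) gives $\mathbb E[A\omega t]\le\beta\lambda_0+D$. Using (5), then $B\le\beta$ and (11),

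$$\begin{aligned}
\mathbb E[A\,s(t)I(u)]&=\frac JB\,\mathbb E[A\omega\,s(t)]\le J\,s\Big(\frac{\beta\lambda_0+D}B\Big)\\
&\le J\,s(\lambda_0)\sqrt{\frac{\beta\lambda_0+D}{B\lambda_0}}\le I(\beta)s(\lambda_0)\sqrt{1+\frac D{\beta\lambda_0}}\\
&\le\beta\kappa s(\lambda_0)+\frac{\kappa s(\lambda_0)}{2\lambda_0}D\ \le\ \beta\kappa s(\lambda_0)+D.
\end{aligned}$$

Substituting into (10) proves (8).

**Step 4 (arbitrary targets).** If $\lambda\le\kappa s(\lambda)$, then (2) follows from $\Phi\ge0$. Otherwise the assumption of Step 3 holds, because $s(t)/t$ is nonincreasing. Steps 1–3 give

$$\Phi(R)\ge\lambda_0\Big(1-\frac{\kappa s(\lambda_0)}{\lambda_0}\Big)-2\ge\lambda-\kappa s(\lambda)-2.$$

**Step 5 (oracle targets).** Fix $c$. For $y\in[0,1)$, put

$$\mathcal D_y=\{d:a_{dc}>y\},\qquad Y_y=\min(k,|\mathcal D_y|)-|\mathbf R\cap\mathcal D_y|.$$

With oracle targets, $\ell_c(\mathbf R)=\int_0^1Y_y\,dy$. By Lemma 1, $Y_y$ is a sum of at most $k$ independent Bernoulli variables. Its mean $e_y$ and variance $\sigma_y^2$ therefore satisfy $\sigma_y^2\le e_y(1-e_y/k)\le s(e_y)^2$. Since $\int e_y\,dy=L_c$, concavity gives $\sigma:=\int\sigma_y\,dy\le s(L_c)$.

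For centered Bernoulli summands, the right side of (6) is at most 1. Suppose $\sigma>0$, fix $\zeta\in\mathbb R$, and put $\zeta_y=e_y+(\zeta-L_c)\sigma_y/\sigma$. These thresholds integrate to $\zeta$, so

$$\begin{aligned}
\mathbb E[\ell_c(\mathbf R)-\zeta]_+&\le\int_0^1\mathbb E[Y_y-\zeta_y]_+\,dy\\
&\le1+\mathbb E[L_c+\sigma G-\zeta]_+\le1+\mathbb E[L_c+s(L_c)G_+-\zeta]_+.
\end{aligned}$$

The final bound is immediate if $\sigma=0$. By (1) and subadditivity,

$$\hat\rho\le1/\beta+\rho_0+\operatorname{CVaR}(s(L)G_+).$$

Take a dual optimizer $U$ for the last term, and put $\omega=I(\mathbb E[U\mid c])/\kappa$. Concavity of $I$ gives $\mathbb E\omega\le\beta$ and $\omega\le I(1)/\kappa\le1$. Thus $\mathbb E[\omega L]\le\beta\rho_0$, and (5) yields

$$\operatorname{CVaR}(s(L)G_+)\le\tfrac\kappa\beta\mathbb E[\omega s(L)]\le\kappa s(\rho_0).$$

By Step 1, $\operatorname{VRisk}(R)\le\rho+\kappa s(\rho)+1+1/\beta$. Together with (2), this proves the first inequality in (3). The second follows from $\lambda+\rho=\operatorname{CVaR}(T)\le k$. ∎

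### A.4 Proof of Theorem 2: Matching Hardness

Write $\theta=j/h$ with integers $1\le j<h$, and let $\sigma=\sqrt{k\theta(1-\theta)}$. Fix $\varepsilon'>0$. From a formula, we construct a binary instance in which $X_R=\theta k-S_c(R)$ has mean zero for every length-$k$ ranking $R$, and:

- **YES.** If the formula is satisfiable, some $R$ has $X_R=0$ for every intent. Every intent also has at least $k$ relevant documents.
- **NO.** If the formula is far from satisfiable, then for every $R$ and every $z\in\mathbb R$,

$$\mathbb E[X_R-z]_+\ge\mathbb E[\sigma G-z]_+-\varepsilon'\sigma.\tag{12}$$

The constants $M,\eta,\delta,K$ are chosen below. We may assume the formula is larger than any given constant, since smaller formulas can be solved directly.

**Step 1 (a mixing game).** Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$-fraction of the clauses [7].

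Send a uniform clause to the first prover, who returns one of its seven satisfying assignments. With probability $\eta$, send a uniform variable of that clause to the second prover and check consistency. Otherwise, send a null question and require the answer 0. In the NO case, this game has value at most $1-\eta\gamma/3$.

By Raz's theorem [19], the value of the repeated game decays exponentially, at a rate depending only on this bound and the answer-set sizes. Repeat it a constant number of times so that the NO value is at most $\delta$.

Let $\mathcal U$ be the set of first questions, and let $\Sigma,\Gamma$ be the two answer sets, which have constant size. On questions $(u,v)$, an answer $\alpha\in\Sigma$ determines the unique accepted second answer $\pi_{uv}(\alpha)\in\Gamma$.

Draw $v$, and then draw $u,u'$ independently given $v$. Both are uniform on $\mathcal U$. Before repetition, their transition operator is $(1-\eta)\mathsf J+\eta\mathsf P$, where $\mathsf J$ is uniform averaging and $\mathsf P$ is symmetric and stochastic. Its norm on mean-zero functions is at most $\eta$, and tensor powers preserve this bound. Hence, with norms taken under the uniform distribution,

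$$\mathbb E[f(u)f'(u')]\le\mathbb Ef\,\mathbb Ef'+\eta\|f\|_2\|f'\|_2.\tag{13}$$

Taking indicators of a point gives $\Pr(u'=u\mid u)\le\eta+1/|\mathcal U|$.

**Step 2 (documents and intents).** A *table* is a tuple $(v;u_1,\dots,u_h)$ with $h$ seats, where seat $g$ belongs to $u_g$. List $N$ tables, with repetitions, so that a uniform table has the law obtained by drawing $v$ and then $u_1,\dots,u_h$ independently given $v$. These probabilities have a common denominator of polynomial size, so $N$ is polynomial.

Set $k=hN$. Each $u$ owns $D=k/|\mathcal U|$ seats, which we number by $\mathbb Z_D$. Create $k$ *slots* $(u,i)\in\mathcal U\times\mathbb Z_D$. For each slot and each label $\alpha\in\Sigma$, create $h$ identical documents.

An intent consists of two independent random choices.

- *A seating.* Take a prime $P\ge\max(|\mathcal U|,D)$ of polynomial size, and embed $\mathcal U$ in $\mathbb F_P$. For a uniform affine function $\psi$ on $\mathbb F_P$, let $\xi_u=\psi(u)\bmod D$. Slot $(u,i)$ takes seat $i+\xi_u$ of $u$. The shifts are pairwise independent, and each takes any given value with probability at most $2/D$.
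- *Subsets.* For each table $e$ and each $b\in\Gamma$, draw a uniform $j$-element subset $B_{eb}\subseteq[h]$. Split the tables into $K$ blocks of at most $\lceil N/K\rceil$ tables. The subsets are 4-wise independent within each block, and different blocks are independent.

A document with label $\alpha$, whose slot sits in seat $g$ of table $e=(v;u_1,\dots,u_h)$, is relevant exactly when

$$g\in B_{e,\pi_{u_gv}(\alpha)}.$$

Uniform 4-wise independent variables over a constant-size set have a polynomial-size sample space. For each prime factor of the set's size, counted with multiplicity, use random polynomials of degree at most three over an extension field [12], followed by a linear map onto the prime field. Since $K$ is constant, we can list all seeds as polynomially many equally likely intents.

Given any seating, each document is relevant with probability $\theta$. Thus $X_R$ has conditional mean zero.

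**Step 3 (the YES case).** From each slot, select one document whose label agrees with a fixed satisfying assignment. At each table, all $h$ labels project to the same $b$, so exactly $j$ of these documents are relevant. Thus $S_c(R)=jN=\theta k$ for every intent. Counting copies, each intent has at least $h\theta k\ge k$ relevant documents.

**Step 4 (variance in the NO case).** Fix any $R$ of size $k$. Let $\nu(x)$ be the number of its documents from slot $x$. The average of $\nu$ over slots is 1.

Given a seating, let $\nu_{egb}$ count the documents of $R$ in seat $g$ of table $e$ whose labels project to $b$. Then

$$S_c(R)=\sum_{e,b}\sum_{g\in B_{eb}}\nu_{egb}.$$

Two distinct membership indicators of a uniform $j$-subset have covariance $-\theta(1-\theta)/(h-1)$. The conditional variance of $X_R$ is therefore

$$\tau^2=\frac{\theta(1-\theta)}{h-1}\sum_{e,b}\sum_{g<g'}(\nu_{egb}-\nu_{eg'b})^2.$$

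Define the overlap of two seats as $o_{egg'}=\sum_b\min(\nu_{egb},\nu_{eg'b})$. Let $\Omega$ be its average over the $k(h-1)/2$ triples $(e,g,g')$ with $g<g'$. For integers, $(y-y')^2\ge y+y'-2\min(y,y')$. Hence

$$\tau^2\ge\sigma^2(1-\Omega).\tag{14}$$

We next bound the expectation of $\Omega$ over seatings. A uniform triple gives questions $(v,u,u')$ distributed as in Step 1. The event $u=u'$ contributes at most $2(\eta+1/|\mathcal U|)$, since the overlap is at most $\nu(x)$ for the slot $x$ in the first seat.

The event $u\ne u'$ contributes at most four times the expected overlap in an ideal experiment. In that experiment, we draw $(v,u,u')$ and then choose independent uniform slots $x$ of $u$ and $x'$ of $u'$. There are two cases.

*Both counts are at most $M$.* Let the first prover choose a uniform slot of $u$ and answer with the label of a uniform document of $R$ in it. Let the second prover sample $u'$ given $v$, do the same, and answer with the projection of that label. Empty slots give arbitrary answers. Whenever the overlap is positive and both counts are at most $M$, they win with probability at least $1/M^2$. This event therefore has probability at most $M^2\delta$, and it contributes at most $M^3\delta$.

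*One count exceeds $M$.* If $\nu(x')>M$, bound the overlap by $\sqrt{\nu(x)\nu(x')}$. Apply (13) to

$$f(u)=\mathbb E_x\sqrt{\nu(x)},\qquad f'(u')=\mathbb E_{x'}\Big[\sqrt{\nu(x')}\,\mathbf 1\{\nu(x')>M\}\Big].$$

Both norms are at most 1, while $\mathbb Ef\le1$ and $\mathbb Ef'\le M^{-1/2}$. The contribution is at most $M^{-1/2}+\eta$. The case $\nu(x)>M$ is symmetric.

Altogether,

$$\mathbb E\Omega\le2(\eta+1/|\mathcal U|)+4\big(M^3\delta+2M^{-1/2}+2\eta\big).$$

Choose $M$ large, then $\eta$ and $\delta$ small, so that $\mathbb E\Omega\le\varepsilon'/4$ for large formulas. This fixes $\Sigma$ and $\Gamma$.

**Step 5 (Gaussian tails in the NO case).** Condition on a seating with $\Omega\le\frac12$. Then $X_R$ is a sum of $K$ independent centered block sums. Each block sum has at most $|\Gamma|\lceil N/K\rceil$ centered, 4-wise independent terms, each bounded by $h^2|\Sigma|$ in absolute value.

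For $N\ge K$, each block sum therefore has fourth moment $O((k/K)^2)$ and third absolute moment $O((k/K)^{3/2})$. Since $\tau^2\ge\sigma^2/2$, the error in (6) is at most $C\sigma/\sqrt K$, where $C$ depends only on $h$, $|\Sigma|$, and $|\Gamma|$.

The function $\tau\mapsto\mathbb E[\tau G-z]_+$ is nondecreasing and 1-Lipschitz, and (14) gives $\tau\ge\sigma(1-\Omega)$. Consequently,

$$\mathbb E\big[[X_R-z]_+\mid\text{seating}\big]\ge\mathbb E[\sigma G-z]_+-2\sigma\Omega-C\sigma/\sqrt K.$$

This also holds when $\Omega>\frac12$. Indeed, by Jensen's inequality the left side is at least $[-z]_+\ge\mathbb E[\sigma G-z]_+-\sigma$. Choosing $K\ge(2C/\varepsilon')^2$ and averaging over seatings proves (12).

**Step 6 (the gap in risk).** Set $\varepsilon'=\beta\varepsilon/2$. If some intent has fewer than $k$ relevant documents, Step 3 lets us reject the formula. Otherwise, every oracle target equals $k$.

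With targets $\theta k$, we have $\Phi(R)=\theta k-\operatorname{CVaR}([X_R]_+)$. In the YES case, $\lambda=\theta k$. In the NO case, (1) and (12) give

$$\Phi(R)\le\theta k-(\kappa-\varepsilon/2)\sigma\qquad\text{for every }R.\tag{15}$$

With oracle targets, $\Phi(R)=\theta k-\operatorname{CVaR}(X_R)$. Since $\mathbb EX_R=0$, the YES case again has $\lambda=\theta k$. For $\beta\le\frac12$, we have $\operatorname{CVaR}(G)=\kappa$, so (15) again holds in the NO case.

An algorithm as in the theorem would return $\Phi(R)\ge\theta k-(\kappa-\varepsilon)\sigma$ in the YES case. Evaluating its output would distinguish the two cases. ∎

### A.5 Proof of Theorem 3: Discounted-Risk Approximation

**Step 1 (relaxation and rounding).** Pad $w$ with zeros to length $n$. Solve the linear program of Algorithm 1 over vectors $x=\Pi w$, with $\Pi$ doubly stochastic. Let $\mu_c=\sum_da_{dc}x_d$ and $L_c=[T_c-\mu_c]_+$, so that $\operatorname{CVaR}(L)\le\rho$.

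The vector $x$ is majorized by $w$. By the constructive lemma of Hardy, Littlewood, and Pólya ([10]; [17, Lemma 2.B.1]), it is obtained from a permutation of $w$ by at most $n-1$ maps of the form $(1-q)\mathrm{Id}+q\,(\text{transposition})$. These maps can be found in polynomial time.

Start from that ordering. For each map, independently swap the positions of its two documents with probability $q$. The resulting ranking $\mathbf R$ satisfies $\mathbb EV_c(\mathbf R)=\mu_c$.

**Step 2 (the tail bound).** A stable random set remains stable when two of its coordinates are swapped independently with a fixed probability [3, Theorem 4.20]. Hence the top-$j$ set of $\mathbf R$ is stable for each $j$.

Fix $c$, and let $S^{(j)}$ be the undiscounted value of that set. Lemmas 1 and 2, with $j$ in place of $k$, give for $z\ge0$

$$\mathbb E\Big[\mathbb ES^{(j)}-S^{(j)}-1-\tfrac{\sqrt j}2z\Big]_+\le\tfrac{\sqrt j}2\,\mathbb E[G_+-z]_+.$$

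We have $V_c=\sum_j(w_j-w_{j+1})S^{(j)}$. Summing with these weights yields

$$\mathbb E\big[\mu_c-V_c(\mathbf R)-w_1-\tfrac W2z\big]_+\le\tfrac W2\,\mathbb E[G_+-z]_+.$$

Thus $\operatorname{CVaR}([\mu_c-V_c(\mathbf R)]_+)\le w_1+\kappa W/2$, taken over $(c,\mathbf R)$. Since $\ell_c\le L_c+[\mu_c-V_c]_+$, (1) and subadditivity give

$$\mathbb E\operatorname{VRisk}(\mathbf R)\le\operatorname{CVaR}(\ell_c(\mathbf R))\le\rho+w_1+\kappa W/2.$$

**Step 3 (DCG weights).** Fix $\eta\in(0,1)$. We have $w_i\le1$ for $i\le\sqrt k$ and $w_i\le2w_k$ for $i>\sqrt k$. Also, $w_i/w_k\to1$ uniformly for $i>\eta k$. Splitting the sums at $\sqrt k$ and $\eta k$, and then letting $\eta\to0$, gives

$$W=\sum_iw_i(\sqrt i-\sqrt{i-1})=(1+o(1))w_k\sqrt k,\qquad\sum_i(w_i-w_k)^2=o(kw_k^2).$$

**Step 4 (hardness).** Use the construction of Appendix A.4 with $\theta=\frac12$ and targets $\frac12\sum_iw_i$. The loss of a ranking $R$ is $[w_kX_R-Y]_+$, where

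$$Y=\sum_i(w_i-w_k)(a_{d_ic}-\tfrac12).$$

Given a seating, these terms are centered, and terms at different tables are uncorrelated. Each table holds at most $h^2|\Sigma|$ documents. By Cauchy–Schwarz within each table and Step 3, $\mathbb EY^2=o(W^2)$, uniformly in $R$.

By (1), changing a variable by at most $|Y|$ changes its CVaR by at most $\mathbb E|Y|/\beta$. Hence the optimal risk is $o(W)$ in the YES case. In the NO case, every ranking has risk at least $(\kappa-\varepsilon/2-o(1))W/2$.

Suppose an algorithm had expected excess risk at most $\kappa'W/2+w_1$ for some $\kappa'<\kappa$. Choose $\varepsilon<\kappa-\kappa'$. By Markov's inequality, in the YES case its output would fall below the NO bound with constant probability. In the NO case, this never happens. It would follow that NP = RP. ∎
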